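\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bmu}{{\boldsymbol\mu}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\MP}{\rho_{\mathrm{MP}}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newenvironment{proof}{\par\noindent{\bf Proof:}\enskip}
{\par\hfill$\blacksquare$\par\medskip}
\newenvironment{proofof}[1]{\par\noindent{\bf Proof of #1:}\enskip}
{\par\hfill$\blacksquare$\par\medskip}

\begin{document}

\begin{center}
{\LARGE\bf A short proof of the limit law for the\\[6pt]
mutual affinity of random measures}

\vspace{20pt}
Claude. Autonomous unpublished manuscript
\end{center}
\vspace{10pt}

\begin{abstract}
Choose $K$ probability measures on a set of $N$ points, independently and
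uniformly, and form the Gram matrix $G$ of their affinities. Fannes and
Spincemaille showed that, as $N\to\infty$ with $K/N\to\tau\in(0,\infty)$,
the empirical eigenvalue distribution of $G$ converges, in expectation and
almost surely, to a dilated Marchenko-Pastur distribution. We give a short,
self-contained proof. For fixed $s>0$, the mean of $\det(I+sG)$ is an
explicit sum of positive terms, and its product with the mean of the
reciprocal determinant stays bounded. The two kinds of convergence then
follow from the inequalities of Jensen and Markov.
\end{abstract}

\section{Introduction}

A probability measure $\bmu=(\mu_1,\ldots,\mu_N)$ on a set of $N$ points
determines a unit vector $\bmu^{1/2}=(\sqrt{\mu_1},\ldots,\sqrt{\mu_N})$ in
$\R^N$. Two measures can therefore be compared through their
\emph{affinity}
\begin{equation*}
 A(\bmu_1,\bmu_2):=\langle\bmu_1^{1/2},\bmu_2^{1/2}\rangle,
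\end{equation*}
which is one minus their squared Hellinger distance. To compare $K$
measures at once, Fannes and Spincemaille~\cite{fs} proposed to look at the
eigenvalues $\lambda_1,\ldots,\lambda_K$ of the \emph{Gram matrix} $G$, or
equivalently at their empirical distribution $\rho_K$:
\begin{equation*}
 G:=\left[A(\bmu_i,\bmu_j)\right]_{i,j=1,\ldots,K},\qquad
 \rho_K:=\frac1K\sum_{i=1}^K\delta_{\lambda_i}.
\end{equation*}
They found the limit of $\rho_K$ for independent, uniformly chosen measures
when $N\to\infty$ and $K/N\to\tau\in(0,\infty)$. Up to a dilation, it is
the \emph{Marchenko-Pastur distribution}~\cite{mp}
\begin{equation}\label{mplaw}
 \rd\MP(x)=\max\Bigl(1-\frac1\tau,0\Bigr)\,\rd\delta_0(x)
 +\frac{\sqrt{4\tau-(x-1-\tau)^2}}{2\pi\tau x}\,\rd x,
\end{equation}
where the density is restricted to $|x-1-\tau|\le2\sqrt\tau$.

The proof in~\cite{fs} derives an approximate equation for the trace of the
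resolvent. Much of its length is due to one eigenvalue of $G$, which is of
order $N$, and almost sure convergence takes a separate argument based on
concentration of measure. Another route is to write the measures as
normalised exponential variables, remove the normalisation by a
perturbation bound, centre the entries by a rank inequality, and quote the
Marchenko-Pastur theorem; compare~\cite{cha} for the model without square
roots. The work then lies in the quoted theorem. The shortest proof of that
theorem known to us is Yaskov's~\cite{yas}, which covers a wide class of
random vectors. It invokes a martingale bound for the fluctuations of the
Stieltjes transform, uses five resolvent estimates to reach an approximate
quadratic equation for its mean, and identifies the relevant root.

Here we work instead with the positive random variable
\begin{equation*}
 D:=\det(I+sG),\qquad s>0.
\end{equation*}
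Its mean can be computed exactly, and a few lines show that
\begin{equation*}
 \E(D)\,\E(1/D)\le\re^{9s^2K/N}.
\end{equation*}
Thus $\log D$ is within $\mathrm O(1)$ of $\log\E(D)$, with exponential
tails. This one inequality gives both convergence in expectation and almost
sure convergence. We need no concentration theorem, no rank or perturbation
inequality for eigenvalues, no approximate equation for the resolvent and
no complex analysis. The large eigenvalue does not have to be removed,
since it accounts only for a factor $\mathrm O(K)$ in $\E(D)$.

The closest earlier work is that of Chen, Goldsmith and Eldar~\cite{cge}.
For matrices with independent centred entries, they also compare $\log D$
with $\log\E(D)$, using concentration theorems that rest on Talagrand's
inequality or on a logarithmic Sobolev inequality. Dinh and Vu~\cite{dv}
obtain the Marchenko-Pastur law from the second moment of the
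characteristic polynomial, by a long combinatorial computation and
potential theory. The variance of quadratic forms, our only estimate on the
model, is the quantity used in~\cite{bz,pp}. The differential operator with
which we compute $\E(D)$ comes from Marcus, Spielman and
Srivastava~\cite{mss}. The result is nearly a Laguerre polynomial, and the
link between these polynomials and~(\ref{mplaw}) is well known~\cite{ds};
we estimate it by the classical method of the largest term of a power
series~\cite{hay}. What we add is the inequality for $\E(D)\,\E(1/D)$,
which we have not met elsewhere, and the proof built on it. None of the
results just cited is assumed below.

Section~\ref{expectation} contains the estimates on $D$ and the convergence
in expectation, Theorem~\ref{thm:mean}. In Section~\ref{almostsure} the
same estimates give the almost sure convergence, Theorem~\ref{thm:as}.

\section{Convergence in expectation}\label{expectation}

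Let $\bmu_1,\ldots,\bmu_K$ be independent and uniformly distributed on the
simplex
$\Lambda_N=\{\bmu\in\R^N\mid\mu_\alpha\ge0,\ \sum_\alpha\mu_\alpha=1\}$.
Limits are taken as $N\to\infty$, with $K=K(N)$ and
$K/N\to\tau\in(0,\infty)$. Put
\begin{equation*}
 a:=1-\frac\pi4,
\end{equation*}
and let $\rho$ be the image of $\MP$ under $x\mapsto ax$.

\begin{theorem}[Fannes and Spincemaille]\label{thm:mean}
 The measures $\E(\rho_K)$ converge weakly to $\rho$.
\end{theorem}

For a probability measure $\nu$ on $[0,\infty)$ with finite mean, and for
$s>0$, define
\begin{equation*}
 L_\nu(s):=\int\log(1+sx)\,\rd\nu(x).
\end{equation*}
Write $\varphi_j:=\bmu_j^{1/2}$, and let $\proj\varphi$ be the matrix with
entries $\varphi_\alpha\varphi_\beta$. The matrices $G$ and
$\sum_j\proj{\varphi_j}$ have the same non-zero eigenvalues, so
\begin{equation*}
 L_{\rho_K}(s)=\frac1K\log D,\qquad
 D=\det\Bigl(I+s\sum_{j=1}^K\proj{\varphi_j}\Bigr).
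\end{equation*}
We shall average over one vector at a time, using the identity
\begin{equation}\label{rankone}
 \det\bigl(T+s\proj\varphi\bigr)
 =\det(T)\,\bigl(1+s\langle\varphi,T^{-1}\varphi\rangle\bigr)
\end{equation}
for invertible $T$. The first lemma collects what we need about a single
random measure.

\begin{lemma}\label{lem:one}
 Let $\bmu$ be uniform on $\Lambda_N$ and $\varphi=\bmu^{1/2}$. The matrix
 $\Sigma:=\E(\proj\varphi)$ has eigenvalues $a/N$, with multiplicity $N-1$,
 and $a/N+\pi/4$. For every real symmetric matrix $B$ with $0\le B\le I$,
 \begin{equation*}
  \Var\langle\varphi,B\varphi\rangle\le\frac9N.
 \end{equation*}
\end{lemma}

\begin{proof}
Let $x_1,\ldots,x_N$ be independent exponential variables of mean 1, with
sum $S$. In the coordinates $x=S\bmu$ their law is proportional to
$S^{N-1}\re^{-S}\,\rd S\,\rd\bmu$, so $\bmu$ is uniform and independent of
$S$. The vector $y:=(\sqrt{x_\alpha})_\alpha=\sqrt S\,\varphi$ therefore
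satisfies $\E\bigl(\proj y\bigm|\varphi\bigr)=N\proj\varphi$. Conditional
expectation preserves means and does not increase variances, hence
\begin{equation*}
 \Sigma=\frac1N\,\E(\proj y),\qquad
 \Var\langle\varphi,B\varphi\rangle\le\frac1{N^2}\Var\langle y,By\rangle.
\end{equation*}
The $y_\alpha$ are independent, with mean $\Gamma(3/2)=\sqrt\pi/2$ and
variance $a$. Thus $N\Sigma_{\alpha\beta}=a\delta_{\alpha\beta}+\pi/4$,
which gives the eigenvalues.

Write $y=m+\xi$ with $m=\E(y)$, and let $C$ be the off-diagonal part of
$B$. Both $B$ and its diagonal part lie between $0$ and $I$, so
$\|C\|\le1$. In
\begin{equation*}
 \langle y,By\rangle=\langle m,Cm\rangle
 +\sum_\alpha B_{\alpha\alpha}x_\alpha
 +2\langle Cm,\xi\rangle
 +2\sum_{\alpha<\beta}C_{\alpha\beta}\,\xi_\alpha\xi_\beta,
\end{equation*}
each of the three random terms is a sum of uncorrelated variables. Their
variances are $\sum_\alpha B_{\alpha\alpha}^2$, $4a\|Cm\|^2$ and
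$2a^2\Tr C^2$. Each is at most $N$, because $a<1/4$ and $\|m\|^2\le N$. The
triangle inequality in $L^2$ gives $\Var\langle y,By\rangle\le9N$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:reciprocal}
 For all $K,N\ge1$ and $s>0$, we have $\E(D)\,\E(1/D)\le\re^{9s^2K/N}$.
\end{lemma}

\begin{proof}
Let $D_j:=\E(D\mid\varphi_1,\ldots,\varphi_j)$, so that $D_0=\E(D)$ and
$D_K=D$. Fix $j\ge1$. By~(\ref{rankone}) with
$T=I+s\sum_{i\ne j}\proj{\varphi_i}\ge I$, the determinant $D$ has the form
\begin{equation*}
 c\,\bigl(1+s\langle\varphi_j,B\varphi_j\rangle\bigr),
 \qquad c>0,\quad 0\le B\le I,
\end{equation*}
where $c$ and $B$ do not involve $\varphi_j$. Averaging over
$\varphi_{j+1},\ldots,\varphi_K$ preserves this form: it replaces $c$ by
its average, and $B$ by its average weighted with $c$. Hence $D_j=cW$ with
$W=1+s\langle\varphi_j,B\varphi_j\rangle$, where the new $c$ and $B$ depend
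only on $\varphi_1,\ldots,\varphi_{j-1}$.

Let $\E_j$ denote the average over $\varphi_j$ and put $w:=\E_j(W)$, so
that $D_{j-1}=cw$. Since $W\ge1$ and $w\ge1$,
\begin{equation*}
 \frac{D_{j-1}}{D_j}=\frac wW=2-\frac Ww+\frac{(W-w)^2}{wW}
 \le2-\frac Ww+(W-w)^2.
\end{equation*}
By Lemma~\ref{lem:one}, $\E_j$ of the right-hand side is at most
$1+9s^2/N$. Therefore
\begin{equation*}
 \E(1/D_j)\le\re^{9s^2/N}\,\E(1/D_{j-1}),
\end{equation*}
and it remains to combine these inequalities for $j=1,\ldots,K$.
\end{proof}

We now compute the mean of $D$, and find the distribution $\rho$ in its
rate of growth.

\begin{lemma}\label{lem:mean}
 For every $s>0$, we have $\frac1K\log\E(D)\to L_\rho(s)$.
\end{lemma}

\begin{proof}
For fixed invertible $T$, averaging~(\ref{rankone}) gives
\begin{equation*}
 \E\det\bigl(T+s\proj\varphi\bigr)
 =\det(T)\,\bigl(1+s\Tr T^{-1}\Sigma\bigr)
 =(1+s\partial_t)\det(T+t\Sigma)\big|_{t=0}.
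\end{equation*}
The polynomials
$P_j(t):=\E\det\bigl(I+t\Sigma+s\sum_{i\le j}\proj{\varphi_i}\bigr)$,
$t\ge0$, thus satisfy $P_j=(1+s\partial_t)P_{j-1}$. By Lemma~\ref{lem:one},
\begin{equation*}
 P_0(t)=\Bigl(1+\frac{at}N\Bigr)^{N-1}\Bigl(1+\frac{at}N+\frac{\pi t}4\Bigr)
 =\sum_{k=0}^N\Bigl(1+\frac{\pi k}{4a}\Bigr)\binom Nk
 \Bigl(\frac{at}N\Bigr)^k.
\end{equation*}
Expanding $\E(D)=P_K(0)=\sum_k\binom Kk s^kP_0^{(k)}(0)$, we get
\begin{equation*}
 \E(D)=\sum_{k=0}^{\min(K,N)}\Bigl(1+\frac{\pi k}{4a}\Bigr)
 \prod_{i=1}^k\frac{as}{q_i},
 \qquad q_i:=\frac{iN}{(K-i+1)(N-i+1)}.
\end{equation*}
This sum lies between the largest of the products and $\mathrm O(K^2)$
times that product. The $q_i$ increase, so the largest product consists of
the factors with $q_i<as$. If $n(t)$ counts the indices
$1\le i\le\min(K,N)$ with $q_i<t$, it follows that
\begin{equation}\label{largest}
 \frac1K\log\E(D)
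 =\frac1K\sum_{q_i<as}\log\frac{as}{q_i}+\mathrm o(1)
 =\int_0^{as}\frac{n(t)}{Kt}\,\rd t+\mathrm o(1).
\end{equation}
The integrand is at most 1, because $q_i\ge i/K$.

If $i/K\to u$ with $0<u<\min(1,1/\tau)$, then $q_i$ tends to
$u/\bigl((1-u)(1-\tau u)\bigr)$. This function increases strictly from $0$
to $\infty$ on that interval. Hence $n(t)/K$ tends to the point $u(t)$ at
which it equals $t$, namely the smaller root of $\tau u^2-bu+1=0$, where
$b:=1+\tau+1/t>2\sqrt\tau$. Now
\begin{equation*}
 u(t)=\frac{b-\sqrt{b^2-4\tau}}{2\tau}
 =\int_{-2\sqrt\tau}^{2\sqrt\tau}
 \frac{\sqrt{4\tau-v^2}}{2\pi\tau\,(b+v)}\,\rd v
 =\int\frac{tx}{1+tx}\,\rd\MP(x).
\end{equation*}
The second equality is the elementary integral
$\int_{-r}^r\sqrt{r^2-v^2}\,(b+v)^{-1}\rd v=\pi(b-\sqrt{b^2-r^2})$ for
$b>r>0$, and the third is the substitution $x=1+\tau+v$
in~(\ref{mplaw}). By bounded convergence and Fubini's theorem,
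(\ref{largest}) tends to
\begin{equation*}
 \int_0^{as}\frac{u(t)}t\,\rd t=\int\log(1+asx)\,\rd\MP(x)=L_\rho(s).
\end{equation*}
\end{proof}

\begin{proofof}{Theorem~\ref{thm:mean}}
Lemma~\ref{lem:reciprocal} and Jensen's inequality give
\begin{equation*}
 \log\E(D)-\frac{9s^2K}N\le-\log\E(1/D)\le\E(\log D)\le\log\E(D).
\end{equation*}
Dividing by $K$ and using Lemma~\ref{lem:mean}, we obtain
$L_{\E(\rho_K)}(s)\to L_\rho(s)$ for every $s>0$. The mean of $\rho_K$ is
always $\frac1K\Tr G=1$, so the theorem follows from the standard
continuity property in Lemma~\ref{lem:continuity} below.
\end{proofof}

\begin{lemma}\label{lem:continuity}
 Let $\nu_N$ be probability measures on $[0,\infty)$ with mean 1. If
 $L_{\nu_N}(s)\to L_\rho(s)$ for every rational $s>0$, then $\nu_N$
 converges weakly to $\rho$.
\end{lemma}

\begin{proof}
The bound on the means makes the sequence tight, and makes $\log(1+sx)$
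uniformly integrable. Every weak limit point $\nu$ therefore has mean at
most 1 and satisfies $L_\nu(s)=L_\rho(s)$, first for rational $s>0$ and
then, by continuity, for all $s>0$. Differentiating $k\ge1$ times at $s=1$
shows that $\bigl(x/(1+x)\bigr)^k$ has the same integral for $\nu$ and
$\rho$. The map $x\mapsto x/(1+x)$ embeds $[0,\infty)$ in $[0,1]$, so
$\nu=\rho$ by the Weierstrass approximation theorem.
\end{proof}

\section{Almost sure convergence}\label{almostsure}

To speak of almost sure convergence, the Gram matrices for all $N$ must be
defined on one probability space. In~\cite{fs} they are built from a single
infinite array of exponential variables. The proof below uses only the
distribution for each separate $N$, so it applies to that construction and
to any other.

\begin{theorem}\label{thm:as}
 Under the assumptions of Theorem~\ref{thm:mean}, and for any joint
 realisation of the Gram matrices, $\rho_K$ converges weakly to $\rho$
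 with probability~1.
\end{theorem}

\begin{proof}
Fix $s>0$ and $\epsilon>0$. Apply Markov's inequality to $D/\E(D)$ and to
$\E(D)/D$. By Lemma~\ref{lem:reciprocal},
\begin{equation*}
 \P\bigl(|\log D-\log\E(D)|>\epsilon K\bigr)
 \le\bigl(1+\re^{9s^2K/N}\bigr)\,\re^{-\epsilon K}.
\end{equation*}
This is summable in $N$, since $K/N\to\tau\in(0,\infty)$. The
Borel-Cantelli lemma and Lemma~\ref{lem:mean} show that, with
probability~1,
\begin{equation*}
 L_{\rho_K}(s)=\frac1K\log D\longrightarrow L_\rho(s)
 \qquad\text{for all rational }s>0.
\end{equation*}
On this event, Lemma~\ref{lem:continuity} applies to the sequence $\rho_K$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bz}
Z.~Bai and W.~Zhou, Large sample covariance matrices without independence
structures in columns, \emph{Statist. Sinica} {\bf 18} (2008), 425--442.

\bibitem{cha}
D.~Chafa\"\i, The Dirichlet Markov ensemble, arXiv:0709.4678.

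\bibitem{cge}
Y.~Chen, A.~J.~Goldsmith and Y.~C.~Eldar, Backing off from infinity:
performance bounds via concentration of spectral measure for random MIMO
channels, arXiv:1312.2574.

\bibitem{ds}
H.~Dette and W.~J.~Studden, Some new asymptotic properties for the zeros of
Jacobi, Laguerre, and Hermite polynomials, \emph{Constr. Approx.} {\bf 11}
(1995), 227--238.

\bibitem{dv}
T.-C.~Dinh and D.-V.~Vu, Large deviation theorem for random covariance
matrices, arXiv:1707.07174.

\bibitem{fs}
M.~Fannes and P.~Spincemaille, The mutual affinity of random measures,
arXiv:math-ph/0112034.

\bibitem{hay}
W.~K.~Hayman, The local growth of power series: a survey of the
Wiman-Valiron method, \emph{Canad. Math. Bull.} {\bf 17} (1974), 317--358.

\bibitem{mp}
V.~A.~Marchenko and L.~A.~Pastur, Distribution of eigenvalues for some sets
of random matrices, \emph{Math. USSR-Sb.} {\bf 1} (1967), 457--483.

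\bibitem{mss}
A.~W.~Marcus, D.~A.~Spielman and N.~Srivastava, Interlacing families II:
mixed characteristic polynomials and the Kadison-Singer problem,
\emph{Ann. of Math.} {\bf 182} (2015), 327--350.

\bibitem{pp}
A.~Pajor and L.~Pastur, On the limiting empirical measure of eigenvalues of
the sum of rank one matrices with log-concave distribution,
\emph{Studia Math.} {\bf 195} (2009), 11--29.

\bibitem{yas}
P.~Yaskov, A short proof of the Marchenko-Pastur theorem, arXiv:1506.04922.

\end{thebibliography}

\end{document}
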